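# NEWTON'S METHOD UNDER A UNIVALENCE CONDITION: A SHARP ONE-QUARTER THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be holomorphic and injective in a disc of radius $R$ in the complex plane. We prove that Newton's method, started at the center, stays in the disc and converges quadratically to a zero of $F$ whenever its first step is shorter than $R/4$. No Lipschitz, gamma or center-gamma constant enters. The constant $1/4$ is best possible, even among functions that have a zero in the disc. Thus Newton's method finds every solution whose existence is guaranteed by Koebe's one-quarter theorem. We also treat the limiting case, other starting points, and equations $f(X)=Y$ in Banach algebras with $f$ univalent. For general systems in two complex variables, injectivity is not sufficient.

## 1. Introduction

We consider an equation

$$F(x)=0 \tag{1.1}$$

and Newton's method

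$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

Write $\beta=\|F'(x_0)^{-1}F(x_0)\|$, and let $U(c,R)$ be the open ball with center $c$ and radius $R$. The classical convergence theorems compare $\beta$, or the initial error, with a constant that measures the variation of $F'$.

*Semilocal case:* Kantorovich's criterion [8] is $\ell\beta\le1/2$, where $\ell$ is a Lipschitz constant of $F'(x_0)^{-1}F'$. For analytic $F$, Smale [14] used instead

$$\gamma=\sup_{j\ge2}\Big\|\frac{F'(x_0)^{-1}F^{(j)}(x_0)}{j!}\Big\|^{1/(j-1)}.$$

The sharp criterion in terms of $\gamma$ is

$$\beta\gamma\le3-2\sqrt2, \tag{1.3}$$

and it remains valid under Wang's gamma-condition on $F''$ (see [15], [16]). Argyros [1], in search of minimal hypotheses, separated the two roles of that condition. He obtained the invertibility of $F'(x)$ from the center-gamma condition

$$\|F'(x_0)^{-1}[F'(x)-F'(x_0)]\|\le\frac1{(1-\gamma_0\|x-x_0\|)^2}-1, \tag{1.4}$$

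and used a second constant to control the Taylor remainder. Criteria that use a center-Lipschitz constant alone appear in [4], [6].

*Local case:* If $\gamma$ is computed at a simple zero $x^*$, Newton's method converges from every point of $U(x^*,(5-\sqrt{17})/(4\gamma))$ (see [10]).

Condition (1.4) makes $F$ injective on $U(x_0,(1-1/\sqrt2)/\gamma_0)$. We ask whether one can keep this qualitative consequence and discard all the constants.

In one complex variable there is a natural candidate for the answer. If $F$ is univalent, that is, holomorphic and injective, in $U(x_0,R)$, then Koebe's theorem says that (1.1) has a solution in that disc as soon as

$$\beta<R/4. \tag{1.5}$$

The standard criteria give convergence of (1.2) on only about a third of this range. De Branges' theorem [3] gives $\gamma\le2/R$, so (1.3) holds for $\beta\le0.085R$. Inserting all of de Branges' coefficient bounds in the majorant of [15] gives about $0.093R$.

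Our main result, Theorem 3.7, is that **(1.5) itself implies convergence**, with

$$|x_{n+1}-x_n|\le(4\beta/R)^{2^n-1}\beta\qquad(n\ge0). \tag{1.6}$$

The constant $1/4$ cannot be increased, even if the equation is assumed to be solvable.

Univalent functions were brought into the study of Newton's method by Smale [13], who applied coefficient estimates to branches of the inverse of a polynomial; see also Kim [9]. We know of no earlier result that reaches the Koebe threshold.

At that threshold the extremal Newton sequence tends to a double zero on the boundary of the disc, so no estimate may lose anything along it. We show that a weighted form of $|F|^2/|F'|$ does not increase under a Newton step. This quantity is an analogue of the squared Newton decrement of [11]. The proof rests on an alternative. If $|F'|$ is well above its least possible value, the step is short. If it is close to that value, $F$ is close to a Koebe function. The stability estimate used for the second case follows an idea of Bazilevich [2].

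Section 2 contains the local theorem, which is a direct consequence of a classical inequality. Section 3 contains the semilocal results.

## 2. Local convergence analysis under univalence

Let $\mathbb D=U(0,1)\subset\mathbb C$. Let $S$ be the class of univalent functions $f$ in $\mathbb D$ with $f(0)=0$ and $f'(0)=1$. We take the Koebe function in the form

$$k(z)=\frac z{(1+z)^2},\qquad k'(z)=\frac{1-z}{(1+z)^3},\qquad k(\mathbb D)=\mathbb C\setminus[1/4,\infty).$$

Put

$$L(r)=\log\frac{1+r}{1-r},\qquad\text{so that}\qquad 2r\le L(r)\le\frac{2r}{1-r^2}.$$

For $f\in S$ and $|z|=r<1$, Grunsky's estimates (see [5], [12]) state that

$$\Big|\log\frac{f(z)}z+\log(1-r^2)\Big|\le L(r),\qquad\Big|\log\frac{zf'(z)}{f(z)}\Big|\le L(r), \tag{2.1}$$

where the logarithms vanish at $z=0$. They contain Koebe's growth and distortion bounds

$$|f(z)|\ge k(r),\qquad|f'(z)|\ge k'(r). \tag{2.2}$$

Equality holds in the first bound of (2.2) at a point $z=r>0$ only if $f=k$ [5, Ch. 2].

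**THEOREM 2.1.** *Let $F$ be univalent in $U(x^*,R)\subset\mathbb C$, with $F(x^*)=0$, and let $x_0\in U(x^*,R/3)$. Then the Newton sequence stays in $U(x^*,R/3)$, converges to $x^*$, and satisfies*

$$|x_{n+1}-x^*|\le\frac{2|x_n-x^*|^2}{R-|x_n-x^*|}. \tag{2.3}$$

*Proof.* Newton's method commutes with affine changes of the variable and is unchanged if $F$ is multiplied by a nonzero constant. We may therefore take $x^*=0$, $R=1$ and $F=f\in S$. For $|z|=r$, (2.1) gives

$$\Big|z-\frac{f(z)}{f'(z)}\Big|\le r\,(e^{L(r)}-1)=\frac{2r^2}{1-r}.$$

The factor $2r/(1-r)$ increases with $r$ and is less than $1$ for $r<1/3$. ∎

**REMARK 2.2.** The Newton map of $k$ is $z\mapsto-2z^2/(1-z)$. Hence (2.3) is attained, and $R/3$ is the largest radius within which every step is guaranteed to reduce the error. The radius obtained from $\gamma\le2/R$ is about $0.11R$.

## 3. Semilocal convergence analysis under univalence

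For $h(\zeta)=\sum_{j\ge1}h_j\zeta^j$, let $\|h\|^2=\sum j|h_j|^2$ be the squared Dirichlet norm, with inner product $\langle\cdot,\cdot\rangle$. By the Cauchy–Schwarz inequality,

$$|h(\zeta)|^2\le\|h\|^2\,\frac{|\zeta|^2}{1-|\zeta|^2}. \tag{3.1}$$

We need two further known facts.

**THEOREM 3.1** ([5, Ch. 4], [7]). *Let $f\in S$ and $0<|z|=r<1$.*

(a) *The function*

$$\Phi(\zeta)=\log\frac{1/f(\zeta)-1/f(z)}{1/\zeta-1/z},\qquad\Phi(0)=0,$$

*is holomorphic in $\mathbb D$, and $\|\Phi\|^2\le-\log(1-r^2)$.*

(b) *We have*

$$|f(z)|\ge\frac r{2(1+r^2)}\big(1+(1-r^2)|f'(z)|\big).$$

Part (a) is the strong Grunsky inequality $\sum_l l\,|\sum_jc_{jl}\lambda_j|^2\le\sum_j|\lambda_j|^2/j$ for the Grunsky coefficients $c_{jl}$ of $1/f(1/\cdot)$, with $\lambda_j=z^j$. Part (b) is Jenkins' two-point distortion theorem with exponent $p=1$, at the points $0$ and $z$.

**DEFINITION 3.2.** Let $F$ be univalent in $U(c,R)\subset\mathbb C$. For $x\in U(c,R)$ and $r=|x-c|/R$, set

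$$\theta(x)=\frac{4|F(x)|}{R\,|F'(c)F'(x)|^{1/2}}\Big(\frac{1+r}{(1-r)^3}\Big)^{1/2}.$$

If $x_0=c$, then $\theta(x_0)=4\beta/R$. The substitution

$$x=c+Rz,\qquad f(z)=\frac{F(c+Rz)-F(c)}{RF'(c)},\qquad y=-\frac{F(c)}{RF'(c)} \tag{3.2}$$

turns (1.1) into $f(z)=y$ with $f\in S$. It preserves Newton's method, and gives

$$\theta(z)=4|f(z)-y|\Big(\frac{1+|z|}{(1-|z|)^3|f'(z)|}\Big)^{1/2}. \tag{3.3}$$

Our first lemma is an extremal property of the Koebe function. The second is a stability estimate.

**LEMMA 3.3.** *If $G\in S$ and $0<|\zeta|=\rho\le1/3$, then*

$$\Big|\frac1{G(\zeta)}-\frac1\zeta\Big|\le2+\rho.$$

*Equality is possible only if $|G(\zeta)|=k(\rho)$.*

*Proof.* Put $L=L(\rho)\le\log2$ and $a=1/(1-\rho^2)$. By (2.1), $a\zeta/G(\zeta)=e^{s+it}$ with $s^2+t^2\le L^2$. Hence

$$a^2\Big|\frac\zeta{G(\zeta)}-1\Big|^2=(e^s-a)^2+2ae^s(1-\cos t)\le g(s):=(e^s-a)^2+ae^s(L^2-s^2).$$

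Using $e^s\ge1+s+s^2/2+s^3/6$, $a-1=a\rho^2$ and $L\ge2\rho$, we find

$$e^{-s}g'(s)=2e^s-a(2+2s+s^2)+aL^2\ge\frac{s^3}3+a\rho^2(2-2s-s^2).$$

For $0\le s\le\log2$ the right side is positive. For $-L\le s<0$ it is at least $2\rho^2-L^3/3$, which is positive because $L\le9\rho/4$ and $\rho\le1/3$.

Thus $g(s)\le g(L)=a^2\rho^2(2+\rho)^2$. Equality requires $s=L$, that is, $|G(\zeta)|=k(\rho)$. ∎

**LEMMA 3.4.** *Let $G\in S$ and $0<|z|<1$, and put*

$$\varepsilon(G,z)=\log\frac{|z|^2|G'(z)|}{(1-|z|^2)|G(z)|^2}.$$

*Then $\varepsilon(G,z)\ge0$. Moreover, for $0<|\zeta|<1$,*

$$\frac1{G(\zeta)}-\frac1{G(z)}=\Big(\frac1\zeta-\frac1z\Big)(1-\bar z\zeta)\,e^{\Psi(\zeta)},\qquad\text{where}\quad|\Psi(\zeta)|^2\le2\varepsilon(G,z)\frac{|\zeta|^2}{1-|\zeta|^2}.$$

*Proof.* Let $\Phi$ be the function of Theorem 3.1(a) for $G$ and $z$. Let $\Phi_0(\zeta)=\log(1-\bar z\zeta)$ and $\Psi=\Phi-\Phi_0$. We have

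$$\|\Phi_0\|^2=-\log(1-|z|^2),\qquad\langle\Phi,\Phi_0\rangle=-\Phi(z),\qquad e^{\Phi(z)}=\frac{z^2G'(z)}{G(z)^2}.$$

Therefore

$$\|\Psi\|^2\le-2\log(1-|z|^2)+2\operatorname{Re}\Phi(z)=2\varepsilon(G,z).$$

Now apply (3.1). ∎

The next lemma is the main step.

**LEMMA 3.5.** *Let $f\in S$ and $y\in\mathbb C$, and let $\theta$ be given by* (3.3). *Suppose that $z\in\mathbb D$ and $\theta(z)\le1$. Then the point $z_+=z-(f(z)-y)/f'(z)$ satisfies*

$$|z_+-z|\le\frac{1-|z|^2}4,\qquad z_+\in\mathbb D,\qquad\theta(z_+)\le\theta(z).$$

*Proof.* After a rotation we may assume that $z=r\in[0,1)$. We may also assume that $f(r)\ne y$. Put

$$w=\frac{z_+-r}{1-r^2},\qquad u=|w|,\qquad\delta=\log\frac1{4u},\qquad\nu=\log\frac{|f'(r)|}{k'(r)}.$$

By (3.3), $\theta(r)=4ue^{\nu/2}$. The hypothesis and (2.2) therefore give

$$0\le\nu\le2\delta,\qquad u\le1/4. \tag{3.4}$$

This proves the first two assertions.

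*Step 1: reduction to a single inequality.* Let

$$G(\xi)=\frac{f\big(\frac{\xi+r}{1+r\xi}\big)-f(r)}{(1-r^2)f'(r)},$$

which belongs to $S$. The point $z_+$ corresponds to $\xi=\zeta:=w/(1-rw)$. Put

$$m=|1-rw|=\frac1{|1+r\zeta|},\qquad m_0=1-ru,\qquad\rho=|\zeta|=\frac um,$$

$$r_+=|z_+|,\qquad J=\frac{1-r_+}{1-r},\qquad B=\frac1{G(\zeta)}-\frac1\zeta.$$

Then

$$\rho\le\frac u{m_0}\le\frac1{4-r}\le\frac14+\frac r{12}\le\frac13. \tag{3.5}$$

In particular, $|B|\le2+\rho$ by Lemma 3.3. Since $1/w=1/\zeta+r$,

$$\frac{y-f(z_+)}{y-f(r)}=1-\frac{G(\zeta)}w=G(\zeta)(B-r).$$

We also have

$$\frac{|f'(z_+)|}{|f'(r)|}=\frac{|G'(\zeta)|}{m^2},\qquad1-\rho^2=\frac{1-r_+^2}{(1-r^2)m^2}.$$

The inequality $\varepsilon(G,\zeta)\ge0$ says that $|G(\zeta)|^2/|G'(\zeta)|\le\rho^2/(1-\rho^2)$. Inserting these relations in (3.3), we obtain

$$\frac{\theta(z_+)^2}{\theta(r)^2}\le\frac{u^2|B-r|^2}{1-\rho^2}\cdot\frac{(1+r_+)(1-r)^3}{(1+r)(1-r_+)^3}=\frac{u^2m^2|B-r|^2}{J^4}. \tag{3.6}$$

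It remains to prove that

$$um|B-r|\le J^2. \tag{3.7}$$

For $r=0$ this follows from $u(2+u)\le(1-u)^2$. From now on, $r>0$.

*Step 2: the direction of the step.* Put

$$\sigma=r(u-\operatorname{Re}w)\ge0,\qquad J_0=1-(1+r)u.$$

From $m^2=m_0^2+2\sigma$ we get

$$0\le m-m_0\le\sigma/m_0. \tag{3.8}$$

Next, $r_+^2=\tau^2-2(1-r^2)\sigma$, where $\tau=r+(1-r^2)u<1$. Hence $r_+\le\tau-(1-r^2)\sigma$, that is, $J\ge J_0+(1+r)\sigma$. Since $(1+r)J_0\ge(1+r)(3-r)/4\ge3/4$, it follows that

$$J^2\ge J_0^2+\tfrac32\sigma. \tag{3.9}$$

Finally, $m^2\operatorname{Re}\zeta=\operatorname{Re}w-ru^2$ and $|\zeta-\rho|^2=2\rho(\rho-\operatorname{Re}\zeta)$. By (3.5) and (3.8),

$$ru^2m^2|\zeta-\rho|^2=2\rho u^2\big(\sigma+ru(m-m_0)\big)\le\frac{2\rho u^2\sigma}{m_0}\le\frac\sigma{18}. \tag{3.10}$$

*Step 3: short steps.* Suppose that $u\le1/6$. From $|B-r|\le2+\rho+r$, (3.5) and (3.8),

$$um|B-r|\le u\big((2+r)m_0+u\big)+\sigma.$$

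Furthermore,

$$J_0^2-u\big((2+r)m_0+u\big)=1-(4+3r)u+(4r+2r^2)u^2.$$

This expression decreases in $u$ on $[0,1/6]$. At $u=1/6$ it equals $(1-r)(6-r)/18\ge0$. Together with (3.9), this proves (3.7).

In the rest of the proof, $1/6<u\le1/4$. Thus

$$0\le\delta<\log\tfrac32,\qquad\rho\ge\frac u{1+u}>\frac17. \tag{3.11}$$

*Step 4: closeness to the Koebe function.* If $G=k$, then $B=2+\zeta$. We show that in general the difference $E=B-2-\zeta$ satisfies

$$ru^2m^2|E|^2\le\tfrac34\delta. \tag{3.12}$$

Let $\mu=\log(|f(r)|/k(r))\ge0$. Theorem 3.1(b) and the convexity of the exponential give

$$e^\mu\ge\frac{(1+r)^2+(1-r)^2e^\nu}{2(1+r^2)}\ge\exp\frac{(1-r)^2\nu}{2(1+r^2)}.$$

In view of (3.4), it follows that

$$\nu-\mu\le\frac{(1+r)^2\delta}{1+r^2},\qquad\nu-2\mu\le\frac{4r\delta}{1+r^2}. \tag{3.13}$$

Put $\Xi=\log(rf'(r)/f(r))+L(r)$. Then $\operatorname{Re}\Xi=\nu-\mu$. By (2.1), $|\Xi-L(r)|\le L(r)$, so

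$$|\Xi|^2\le2L(r)(\nu-\mu)\le\frac{4r\delta}{1+r^2}\cdot\frac{1+r}{1-r}. \tag{3.14}$$

The definition of $G$ gives

$$\frac1{G(-r)}=-\frac{(1-r^2)f'(r)}{f(r)}=-\frac{(1-r)^2}r\,e^\Xi,\qquad G'(-r)=\frac1{(1-r^2)^2f'(r)}.$$

Hence $\varepsilon(G,-r)=\varepsilon(f,r)=\nu-2\mu$. Apply Lemma 3.4 to $G$ at $z=-r$, and write $\Psi=\Psi(\zeta)$. We get

$$E=-\frac{(1-r)^2}r(e^\Xi-1)+\frac{(r+\zeta)(1+r\zeta)}{r\zeta}(e^\Psi-1), \tag{3.15}$$

where, by (3.5) and (3.13),

$$|\Psi|^2\le\frac{4r\delta}{1+r^2}\cdot\frac{9\rho^2}4\le\frac\delta2. \tag{3.16}$$

Let $t=\max\{\delta,\sqrt{\delta/8}\}$. Both $\operatorname{Re}\Xi$ and $\operatorname{Re}\Psi$ are at most $2t$. Also $t\le\delta+1/32$ and $t\le\log(3/2)$. So for $\eta=\Xi$ and for $\eta=\Psi$,

$$|e^\eta-1|\le|\eta|\int_0^1e^{2ts}\,ds=|\eta|\,e^t\,\frac{\sinh t}t\le\sqrt{\tfrac98}\;e^\delta|\eta|.$$

Here $(\sinh t)/t$ is read as $1$ at $t=0$, and the last inequality holds because

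$$e^{1/16}\Big(\frac5{12\log(3/2)}\Big)^2=1.1241\ldots<\frac98.$$

Now use (3.14)–(3.16), together with $ue^\delta=1/4$ and $m|1+r\zeta|=1$. This yields

$$ru^2m^2|E|^2\le\frac98\cdot\frac\delta4\cdot\frac{\big[m(1-r)\sqrt{1-r^2}+\frac32(r+\rho)\big]^2}{1+r^2}.$$

We have $m(1-r)\le(1+r/4)(1-r)\le1-3r/4$. By (3.5), the bracket is therefore at most $(11+7r)/8$. The Cauchy–Schwarz inequality then bounds the last fraction by $170/64<8/3$. This proves (3.12).

*Step 5: conclusion.* Put

$$b=2+\rho,\qquad P=m(b-r)=(2-r)m+u,\qquad P_0=(2-r)m_0+u.$$

Since $|B|\le b$,

$$|B-r|^2=\Big(1-\frac rb\Big)|B|^2+\frac rb|B-b|^2-r(b-r)\le(b-r)^2+\frac rb|B-b|^2.$$

Moreover, $|B-b|^2\le\frac{19}{18}|E|^2+19|\zeta-\rho|^2$, and $1/b\le7/15$ by (3.11). Hence (3.10) and (3.12) give

$$u^2m^2|B-r|^2\le u^2P^2+\frac7{15}\cdot\frac{19}{18}\Big(\frac34\delta+\sigma\Big)\le u^2P^2+\frac38\delta+\frac\sigma2. \tag{3.17}$$

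We compare this with $J^4$. Direct expansion shows that $J_0^2-uP_0=(1-4u)m_0$. By (3.5) and (3.8),

$$0\le u(P-P_0)\le\frac{2-r}{4-r}\,\sigma\le\frac\sigma2.$$

Using (3.9), $m_0\ge1-u$, $J_0\ge1-2u$ and $P_0\ge1$, we obtain

$$J^2-uP\ge(1-4u)(1-u)+\sigma,\qquad J^2+uP\ge1-3u+4u^2\ge\tfrac12.$$

With $s=1-4u\in[0,1/3)$, we have

$$(1-4u)(1-u)(1-3u+4u^2)=\frac{s(3+s)(2+s+s^2)}{16}\ge\frac38\Big(s+\frac56s^2\Big),$$

whereas

$$\delta=-\log(1-s)\le s+\frac{s^2}{2(1-s)}\le s+\frac34s^2.$$

Consequently,

$$J^4-u^2P^2\ge\frac38\delta+\frac\sigma2.$$

Together with (3.17), this proves (3.7). ∎

We can now prove convergence, first from an arbitrary starting point.

**THEOREM 3.6.** *Let $F$ be univalent in $U(c,R)\subset\mathbb C$. Let $x_0\in U(c,R)$ satisfy $\theta_0:=\theta(x_0)<1$. Then $F$ has a unique zero $x^*$ in $U(c,R)$. The Newton sequence is well defined, stays in $U(c,R)$, and converges to $x^*$. For all $n\ge0$,*

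$$|x_{n+1}-x_n|\le\frac R4\,\theta_0^{2^n},\qquad|x_n-x^*|\le2R\,\theta_0^{2^n}. \tag{3.18}$$

*Proof.* Use the normalization (3.2), and let $z_0$ correspond to $x_0$. We may assume that $\theta_0>0$. For $\lambda\in\mathbb D$ consider the equation

$$f(z)=y(\lambda):=f(z_0)+\frac\lambda{\theta_0}\big(y-f(z_0)\big).$$

The original equation is the case $\lambda=\theta_0$. For the equation with parameter $\lambda$, the quantity (3.3) at $z_0$ equals $|\lambda|$. By Lemma 3.5 and induction, all its Newton iterates $z_n(\lambda)$ lie in $\mathbb D$, and the steps $d_n=z_{n+1}-z_n$ satisfy $|d_n(\lambda)|\le1/4$.

Since $f'$ has no zeros, the functions $z_n$ are holomorphic in $\lambda$. We have $z_n(0)=z_0$ and $d_0(\lambda)=O(\lambda)$. As $\lambda\to0$,

$$f'(z_{n+1})d_{n+1}=-\big[f(z_n+d_n)-f(z_n)-f'(z_n)d_n\big]=O(d_n^2).$$

Thus $d_n$ vanishes at $0$ to order at least $2^n$. The Schwarz lemma gives $|d_n(\lambda)|\le|\lambda|^{2^n}/4$.

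It follows that $z_n$ converges locally uniformly to a holomorphic function $z^*$ with $|z^*|\le1$. Since $z^*(0)=z_0\in\mathbb D$, the maximum principle gives $|z^*|<1$. Passing to the limit in $y(\lambda)-f(z_n)=f'(z_n)d_n$ shows that $f(z^*(\lambda))=y(\lambda)$. The solution is unique because $f$ is injective.

Finally, $z^*-z_n$ is bounded by $2$ and vanishes at $0$ to order at least $2^n$. Hence $|z^*-z_n|\le2|\lambda|^{2^n}$. Setting $\lambda=\theta_0$ gives (3.18). ∎

**THEOREM 3.7** (one-quarter theorem for Newton's method). *Let $F$ be univalent in $U(x_0,R)\subset\mathbb C$, and let $\beta=|F(x_0)/F'(x_0)|$.*

(a) *If $\beta<R/4$, the Newton sequence stays in $U(x_0,R)$ and converges to the unique zero $x^*$ of $F$ in that disc. Estimate* (1.6) *holds, and $|x_n-x^*|\le2R(4\beta/R)^{2^n}$.*

(b) *If $\beta=R/4$, the sequence still stays in the disc. It converges quadratically to a zero in the disc, unless*

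$$F(x)=F(x_0)\Big(\frac{R-\omega(x-x_0)}{R+\omega(x-x_0)}\Big)^2\qquad\text{for some }|\omega|=1. \tag{3.19}$$

*In that case it converges to the double zero of* (3.19) *on the boundary circle.*

(c) *For every $\kappa>1/4$ there is a univalent $F$ with $\beta<\kappa R$ and with a zero in $U(x_0,R)$ whose Newton sequence leaves the closed disc.*

*Proof.* (a) Apply Theorem 3.6 with $c=x_0$ and $\theta_0=4\beta/R$.

(b) After (3.2) and a rotation, $y=1/4$ and $\theta(0)=1$. In the proof of Lemma 3.5 we then have $r=0$, $G=f$ and $\zeta=w=z_1=1/4$. Inequality (3.6) becomes

$$\theta(z_1)\le\frac49\Big|\frac1{f(1/4)}-4\Big|.$$

By Lemma 3.3 and the equality case of (2.2), the right side is less than $1$ unless $f=k$. If $f\ne k$, apply Theorem 3.6 from $z_1$. If $f=k$, then $F$ has the form (3.19). In that case $z_{n+1}=z_n+(1-z_n^2)/4$, and this sequence increases to $1$.

(c) Take $F=k-y$ in $\mathbb D$, and first let $y\in(1/4,\kappa)$ be real. On $[0,1)$ we have $k<1/4$ and $0<k'\le1$. Each Newton step from a point of this interval is therefore at least $y-1/4$. So there is a first index $N$ with $z_N\ge1$.

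The iterate $z_N$ is a rational function of $y$. It is nonconstant, since $z_N=y+O(y^2)$ at $y=0$. By the open mapping theorem, there are nonreal $y'$ arbitrarily close to $y$ for which $z_1,\dots,z_{N-1}\in\mathbb D$ and $|z_N|>1$. Every nonreal $y'$ belongs to $k(\mathbb D)$. ∎

The theorem carries over to matrix and operator equations defined by the holomorphic functional calculus. Only the spectrum of the right-hand side matters.

**COROLLARY 3.8.** *Let $f\in S$, and let $Y$ be an element of a complex unital Banach algebra with spectral radius $s<1/4$. Consider $F(X)=f(X)-Y$ on the open set of elements with spectrum in $\mathbb D$. Then Newton's method from $X_0=0$ is well defined and converges to $X^*=f^{-1}(Y)$. For every $q\in(4s,1)$,*

$$\|X_n-X^*\|=O(q^{2^n}).$$

*Proof.* The map $X\mapsto f(X)$ has the holomorphic inverse $W\mapsto f^{-1}(W)$, defined on the open set of elements with spectrum in $f(\mathbb D)$. Hence the Fréchet derivative $F'(X)$ is invertible. If $H$ commutes with $X$, then $F'(X)H=f'(X)H$.

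By Theorem 3.7, the scalar iterates $z_n(y)$ are holomorphic for $|y|<1/4$ and take values in $\mathbb D$. Induction now shows that $X_n=z_n(Y)$. On the circle $|y|=q/4$ we have $|z_n(y)-f^{-1}(y)|\le2q^{2^n}$. The Cauchy integral formula on this circle gives the estimate. ∎

**REMARK 3.9.** (a) By (1.6), $\beta\le R/8$ implies $|x_{n+1}-x_n|\le2^{1-2^n}\beta$. Thus $x_0$ is then an approximate zero in the sense of [14].

(b) Any univalence criterion now yields a convergence criterion. For example, it suffices that $\beta<R/4$ and $\operatorname{Re}(F'(x)/F'(x_0))>0$ in $U(x_0,R)$, by the Noshiro–Warschawski theorem [5, Ch. 2]. For holomorphic $F$, the center-gamma condition (1.4) implies this positivity with $R=(1-1/\sqrt2)/\gamma_0$.

(c) Neither of the criteria (1.3) and (1.5) contains the other. For $F=k-y$ and $x_0=0$ we have $\gamma=2$, so Theorem 3.7 covers all $\beta\gamma<1/2$, whereas (1.3) stops at $0.171\ldots$. On the other hand, for $F(x)=\beta-x+\gamma x^2/(1-\gamma x)$ at $x_0=0$, criterion (1.3) is exact and (1.5) is not.

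(d) Theorem 3.7 does not extend to general injective holomorphic maps of $\mathbb C^2$, with any positive constant in place of $1/4$. Let $p(a)=(5a-a^3)/4$ and

$$F(a,b)=\Big(a-\tfrac12\big(b+p(a)\big)^3,\ b+p(a)\Big).$$

This map is a composition of two shears, so it is injective on every ball. At $x_0=(1,0)$ we have $F(x_0)=(\tfrac12,1)=2F'(x_0)x_0$, and hence $x_1=-x_0$. Since $F$ is odd, $x_2=x_0$. Newton's method therefore cycles, although $\beta/R$ can be made arbitrarily small.
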